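\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Managing Reputation under Censored Feedback:\\ Exact Long-Run Optimality at Every Adjustment Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reputation model of Arcaklioglu and Eksin, a sender maximizes long-run average sales to myopic receivers with log-logistic tolerances. The receivers take at face value an exponentially weighted score that omits undetected lies. A threshold policy is known to be optimal in the fluid limit of this model. At a fixed adjustment speed, the optimal value was known only through bounds. We solve the unapproximated problem. For every prior, tolerance, positive detection probability and adjustment speed, a threshold policy is exactly optimal among all history-dependent and randomized policies, and its shortfall in expected total sales is bounded uniformly in the horizon. The optimal value is the maximum of an explicit function of one variable. We expand this value for slow adjustment and obtain the exact first-order correction to the fluid value. The correction shows that managing the score can pay even when every lie is detected.
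\end{abstract}

\section{Introduction}

A seller whose claims are judged by a public score has to decide when to spend that score. Disclosing a defect forgoes a sale and improves the rating. Concealing it may bring a sale, and harms the rating only if someone finds out. The simplest way to balance the two is a cutoff: disclose while the rating is below a target, and conceal otherwise. This paper asks whether any more elaborate plan does better.

Arcaklioglu and Eksin \cite{AE} model the rating as an exponentially weighted average with adjustment speed $\rho$. Their main theorem concerns the fluid limit $\rho\to0$, in which no policy beats holding the score at one level. At a fixed speed they prove that no policy exceeds the fluid value by more than a constant times $\rho$. This leaves room for cycles, randomization or history dependence to gain an amount of order $\rho$. At their benchmark parameters the fluid value is $0.4225$ sales per period and the bound is about $0.81$. Their simulations place the threshold policy within numerical error of the optimum.

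We prove that in this model a threshold policy is exactly optimal for all parameter values. The difficulty is that the purchase probability is convex in the score, so the sender has a reason to let the score fluctuate. Against this, a sender who stays near one level can time each lie for a moment when the score is relatively high. The proof compares these effects through a change of potential tailored to the purchase rule.

\subsection{Related Work}

\paragraph{Reputation under censored feedback.}
The closest work is \cite{AE}, from which we take the model. Its Theorem~1 is the fluid bound and its Corollary~1 is the fixed-speed bound. Its Theorem~4 shows, under a regenerative approximation, that $(s,S)$ bands do not beat thresholds. We remove the limit and the approximation. Our changes of potential are discrete relatives of the shadow-price identity in \cite{AE}. The two bounds there extend to other purchase rules, whereas our proof uses the particular rule of the model.

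\paragraph{Threshold policies with a real state.}
Ni\~no-Mora \cite{NM20} gives a verification theorem for threshold policies in discounted two-action problems, and treats average rewards in \cite{NM26}. Dance and Silander \cite{DS} use this approach, together with mechanical words and majorization, to prove threshold optimality for Kalman filtering with costly observations. The approach requires an index that is monotone on the whole state space. Our function $m$ below plays the role of that index, but we neither prove nor need its global monotonicity.

\paragraph{Balanced sequences.}
Evenly spaced binary sequences are optimal in admission control \cite{Hajek} and maximize averages of concave functions along orbits of the doubling map \cite{Jenkinson}. Lemma~\ref{lem:occupation} is in the spirit of these majorization results. Building a candidate value function by summing derivatives along threshold orbits follows Bousch \cite{Bousch}. That such orbits are coded by rotations is known from the theory of contracted rotations; see \cite{LN}.

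\subsection{Contributions}

All results concern the model of Section~\ref{sec:model}, with face-value receivers and an undiscounted objective.

\begin{itemize}
\item \emph{Exact optimality.} For every $\rho\in(0,1)$ and all values of the other parameters, one threshold policy maximizes the long-run sales rate from every initial score. Over any finite horizon it is within an explicit constant of the best expected total (Theorem~\ref{thm:main}).
\item \emph{The optimal value.} The value is the maximum of an explicit function of the recorded honesty frequency (Theorem~\ref{thm:value}).
\item \emph{The sharp correction to the fluid limit.} For fixed prior, tolerance and detection probability, we determine the value up to $O(\rho^2)$ (Theorem~\ref{thm:expansion}).
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} proves threshold optimality, Section~\ref{sec:value} computes the value, and Section~\ref{sec:conclusion} concludes. One algebraic lemma is proved in the Appendix.

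\section{General Model}\label{sec:model}

\subsection{Trust Dynamics and Receivers}

In each period a product is of high quality with probability $p\in(0,1)$, independently of the past. The sender reports high quality truthfully and misreports low quality with a probability $u_t$ of its choice. A lie is detected with probability $\gamma\in(0,1]$. Fix $\rho\in(0,1)$ and write $\beta:=1-\rho$. Given the history, the score $r_t\in[0,1]$ moves to
\begin{equation}\label{eq:dynamics}
r_{t+1}=\begin{cases}
\beta r_t+\rho&\text{with probability }(1-p)(1-u_t)\quad\text{(disclosure)},\\
\beta r_t&\text{with probability }(1-p)\gamma u_t\quad\text{(detected lie)},\\
r_t&\text{otherwise}.
\end{cases}
\end{equation}
Receivers buy only after a high report. Their tolerances are log-logistic with median $M>0$, which gives the purchase probability
\begin{equation}\label{eq:q}
q(r)=\frac{k}{k+1-r},\qquad k:=\frac{pM}{1-p}.
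\end{equation}
The sale indicator $a_t$ therefore has conditional mean $(p+(1-p)u_t)\,q(r_t)$.

\subsection{Sender Policies and Objective}

A policy $\sigma$ chooses $u_t\in[0,1]$ as any measurable function of the history, possibly with additional randomization. Its payoff is
\[
\mathcal J(\sigma,r_0):=\liminf_{n\to\infty}\frac1n\,\E^\sigma_{r_0}\sum_{t<n}a_t .
\]
For $\tau\in[0,1)$, the \emph{threshold policy} $\sigma_\tau$ sets $u_t=\one\{r_t\ge\tau\}$. We let $\sigma_1$ be the policy that never lies.

The fluid value in \cite{AE} is the maximum over $[0,1]$ of
\[
\bar\pi(r):=\frac{1-(1-p\gamma)r}{D(r)}\,q(r),\qquad D(r):=1-(1-\gamma)r,
\]
and the fixed-speed bound there is
\begin{equation}\label{eq:old}
\mathcal J(\sigma,r_0)\le\max_r\bar\pi(r)+\frac\rho2\Bigl(\frac{1-p}{\gamma pM}+\frac{1-\gamma}{\gamma^2}\Bigr).
\end{equation}

\section{Analysis at a Fixed Adjustment Speed}\label{sec:analysis}

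\begin{theorem}[Exact optimality of a threshold]\label{thm:main}
Let $p\in(0,1)$, $\gamma\in(0,1]$, $M>0$ and $\rho\in(0,1)$, and put $C:=1/(p\gamma M\rho)$. In the model \eqref{eq:dynamics}--\eqref{eq:q} there are a number $g_\rho$ and a cutoff $\tau_\rho\in[0,1]$ such that, for every policy $\sigma$, every $r_0\in[0,1]$ and every $n\ge1$,
\[
\E^\sigma_{r_0}\sum_{t<n}a_t\le ng_\rho+C,
\qquad
\E^{\sigma_{\tau_\rho}}_{r_0}\sum_{t<n}a_t\ge ng_\rho-C.
\]
In particular, $\sup_\sigma\mathcal J(\sigma,r_0)=\mathcal J(\sigma_{\tau_\rho},r_0)=g_\rho$.
\end{theorem}

Section~\ref{sec:reduction} reduces the theorem to a deterministic optimality equation. Sections~\ref{sec:compare} and~\ref{sec:slow} solve that equation for $\rho\le3/4$, and Section~\ref{sec:fast} solves it for $\rho>3/4$.

\subsection{Reduction to Informative Periods}\label{sec:reduction}

We work with the distrust $y=1-r$. A disclosure, which builds trust, and a detected lie send $y$ to
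\[
By:=\beta y\qquad\text{and}\qquad Ly:=\beta y+\rho,
\]
respectively. On $[0,1]$ we have $By\le y\le Ly$ and $By\le BLy<LBy\le Ly$, and $LBy-BLy=\rho^2$.

\begin{proposition}[Deterministic problem]\label{prop:det}
Let $k>0$, $\theta\ge0$, $\lambda\ge0$ and $\rho\in(0,1)$, and set
\begin{equation}\label{eq:pair}
f(y):=\frac{\theta}{k+y},\qquad P(y):=\frac1{k+y}-\lambda .
\end{equation}
There are $\eta\in\mathbb R$, $s\in[0,1]$ and a function $V$ on $[0,1]$, with Lipschitz constant at most $(1+\theta)/(\rho k^2)$, such that
\begin{equation}\label{eq:bellman}
\eta+V(y)=f(y)+\max\{V(By),\,P(y)+V(Ly)\},
\end{equation}
and such that $\Delta(y):=P(y)+V(Ly)-V(By)$ is nonnegative on $[0,s)$ and nonpositive on $(s,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:det}]
Take $\theta=p\gamma/(1-p\gamma)$. Iterating \eqref{eq:bellman} shows that $\eta=\eta(\lambda)$ is the largest long-run average reward when a step $B$ pays $f$ and a step $L$ pays $f+P$. Hence $\eta$ is $1$-Lipschitz in $\lambda$ and lies in $[0,(1+\theta)/k]$. By the intermediate value theorem, some $\lambda\ge0$ satisfies $\gamma\lambda=(1-\gamma)\eta(\lambda)$. For this $\lambda$ put
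\[
g_\rho:=\frac{k\eta}{\gamma(1+\theta)},\qquad W:=\frac{kV}{1+\theta},\qquad \tau_\rho:=1-s.
\]
With $r=1-y$, equation \eqref{eq:bellman} gives
\begin{equation}\label{eq:W}
\gamma\bigl(pq(r)-g_\rho\bigr)\le W(y)-W(By),\qquad q(r)-g_\rho\le W(y)-W(Ly).
\end{equation}
Since $\Delta$ is continuous, the first is an equality wherever $\sigma_{\tau_\rho}$ discloses, and the second is an equality wherever it lies.

Let $h:=W/((1-p)\gamma)$ and $y_t:=1-r_t$. Multiply the two inequalities by $(1-u_t)/\gamma$ and $u_t$ and add them. By \eqref{eq:dynamics},
\[
\E[a_t]\le g_\rho+\E[h(y_t)-h(y_{t+1})]
\]
under every policy, with equality under $\sigma_{\tau_\rho}$. The oscillation of $h$ is at most $1/(\rho k(1-p)\gamma)=C$. Summing over $t<n$ completes the proof.
\end{proof}

\subsection{Comparing Cutoffs}\label{sec:compare}

For $s\in[0,1]$, let $T_sy:=Ly$ if $y\le s$ and $T_sy:=By$ if $y>s$. Orbits under different cutoffs need not stay ordered, but their discounted occupation measures are ordered.

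\begin{lemma}[Monotone occupation]\label{lem:occupation}
If $\phi$ is bounded and nonincreasing on $[0,1]$, then for each $y$ the sum $\sum_{j\ge0}\beta^j\phi(T_s^jy)$ is nonincreasing in $s$.
\end{lemma}

\begin{proof}
Consider the distribution function $F_s(\zeta):=\rho\sum_j\beta^j\one\{T_s^jy\le\zeta\}$ on $\mathbb R$, and let $A_s:=F_s(s)$. Separating the term $j=0$ gives
\[
F_s(\zeta)=\rho\one\{y\le\zeta\}+\beta\min\Bigl\{F_s\Bigl(\frac{\zeta-\rho}{\beta}\Bigr),A_s\Bigr\}+\beta\Bigl(F_s\Bigl(\frac\zeta\beta\Bigr)-A_s\Bigr)^+ .
\]
We claim that, for any two cutoffs $s$ and $x$, $A_s\le A_x$ implies $F_x\le F_s$. For $U\le U'$, the expression $\min\{U,A\}+(U'-A)^+$ is nonincreasing in $A$. Therefore
\[
F_x(\zeta)-F_s(\zeta)\le\beta G_1\bigl((\zeta-\rho)/\beta\bigr)+\beta G_2(\zeta/\beta),
\]
where $G_1:=\min\{F_x,A_s\}-\min\{F_s,A_s\}$ and $G_2:=(F_x-A_s)^+-(F_s-A_s)^+$. Pointwise, $G_1^++G_2^+=(F_x-F_s)^+$. Integrating positive parts yields
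\[
\int(F_x-F_s)^+\le\beta^2\int(F_x-F_s)^+ .
\]
The integral is finite, so it is zero. Right continuity gives the claim.

Now let $s<x$. If $A_s>A_x$, the claim with the roles reversed gives $A_s=F_s(s)\le F_x(x)=A_x$, a contradiction. Hence $F_x\le F_s$, and the lemma follows by first-order stochastic dominance.
\end{proof}

In the rest of this subsection, $(f,P)$ is an arbitrary pair of $C^1$ functions on $[0,1]$. Define
\begin{equation}\label{eq:v}
v_s(y):=\sum_{j\ge0}\beta^j\bigl(f'+P'\one_{[0,s]}\bigr)(T_s^jy),\qquad
\Delta_s(y):=P(y)+\int_{By}^{Ly}v_s,\qquad m(s):=\Delta_s(s).
\end{equation}
These are linear in the pair, and we write $\Delta_s[f,P]$ when the pair needs to be shown. The function $m$ is continuous. Indeed, for fixed $s$, the $T_s$-orbits of all but countably many $y$ avoid $s$. For those $y$ we have $v_x(y)\to v_s(y)$ as $x\to s$, so dominated convergence applies.

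Let $V_s(y):=\int_0^yv_s$. Integrating $v_s=f'+P'\one_{[0,s]}+\beta v_s\circ T_s$ gives constants $\eta_0,\eta_1$ with
\begin{equation}\label{eq:poisson}
\eta_1+V_s=f+P+V_s\circ L\ \text{ on }[0,s],\qquad
\eta_0+V_s=f+V_s\circ B\ \text{ on }[s,1].
\end{equation}
Evaluating both at $s$ shows that $\eta_1-\eta_0=m(s)$.

\begin{lemma}[Exchanging two reports]\label{lem:exchange}
If $y>s$ and $v_x\le v_s$ on $(0,1]$ for all $x\in[s,y]$, then $\Delta_s(y)\le m(s)$. If $y<s$ and $v_x\ge v_s$ on $(0,1]$ for all $x\in[y,s]$, then $\Delta_s(y)\ge m(s)$.
\end{lemma}

\begin{proof}
Define
\[
\Gamma_s(y):=P(y)-P(By)+f(Ly)-f(By)-\int_{BLy}^{LBy}v_s .
\]
Subtracting a constant from $P$ changes none of $v_x$, $\Gamma_x$ and $\Delta_s-m(s)$. We may therefore assume $m(s)=0$, so that $\eta_0=\eta_1$. Applying \eqref{eq:poisson} at $Ly$ and at $By$ gives
\begin{equation}\label{eq:exchange}
\Delta_s(y)=\Gamma_s(y)+\one\{By>s\}\Delta_s(By)+\one\{Ly<s\}\Delta_s(Ly).
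\end{equation}
Taking $y=s$ shows that $\Gamma_s(s)=0$. This holds for every cutoff, so
\[
\Gamma_s(x)=\Gamma_s(x)-\Gamma_x(x)=\int_{BLx}^{LBx}(v_x-v_s).
\]
In the first case of the lemma, $\Gamma_s\le0$ on $[s,y]$. Iterate \eqref{eq:exchange} along $y,By,B^2y,\dots$. If $s>0$ the iteration stops, and if $s=0$ its remainder tends to $\Delta_0(0)=0$. Thus $\Delta_s(y)\le0$. In the second case $\Gamma_s\ge0$ on $[y,s]$, and we iterate along $y,Ly,L^2y,\dots$ in the same way.
\end{proof}

Next we consider rewards that are paid only for lies. Put
\[
\epsilon:=\frac\rho\beta,\qquad w(y):=\frac1y-\frac1{y+\epsilon},\qquad b(s,y):=\frac{sy}{s+y+\epsilon}.
\]
For $0<s\le y\le1$, the point $b=b(s,y)$ satisfies
\begin{equation}\label{eq:b}
b\le\beta s,\qquad \int_b^sw=\log\Bigl(1+\frac\epsilon y\Bigr)=\int_{By}^{Ly}\frac{du}u .
\end{equation}
The \emph{normalized slope} of $P$ is $\kappa(y):=-y(y+\epsilon)P'(y)/\epsilon$. Thus $\kappa(0)=0$, and $P'=-\kappa w$ on $(0,1]$.

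\begin{lemma}[Rewards paid for lies]\label{lem:lies}
Let $f=0$, and suppose that $\kappa$ is nondecreasing on $[0,s]$.
\begin{enumerate}
\item[(i)] If $x\ge s$ and $\kappa\ge\kappa(s)$ on $[s,x]$, then $v_x\le v_s$ on $(0,1]$.
\item[(ii)] For every $y\in[s,1]$, $\ \Delta_s(y)\le P(y)+P(s)-P(b(s,y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s=0$, then $v_s=0$ on $(0,1]$ and both statements are immediate. Let $s>0$. For $x\ge s$ and $u>0$, the $T_x$-orbit of $u$ stays at or above $\min\{u,\beta s\}$. Moreover $1/u-\beta/T_xu=w(u)\one\{u\le x\}$. Telescoping gives
\begin{equation}\label{eq:conservation}
\sum_{j\ge0}\beta^j\bigl(w\one_{(0,x]}\bigr)(T_x^ju)=\frac1u .
\end{equation}

(i) The function $\phi:=(\kappa(s)-\kappa)\,w\one_{(0,s]}$ is nonincreasing. It may be truncated below $\min\{u,\beta s\}$ to make it bounded. By \eqref{eq:conservation} and Lemma~\ref{lem:occupation},
\[
v_x(u)\le-\frac{\kappa(s)}u+\sum_j\beta^j\phi(T_x^ju)
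\le-\frac{\kappa(s)}u+\sum_j\beta^j\phi(T_s^ju)=v_s(u).
\]

(ii) Let $\chi:=(\kappa-\kappa(\beta s))\,w\one_{[\beta s,s]}\ge0$. For $u\ge\beta s$, \eqref{eq:conservation} gives
\[
-v_s(u)=\frac{\kappa(\beta s)}u+\sum_j\beta^j\chi(T_s^ju).
\]
Integrate over $[By,Ly]$. In the sum, keep only $u\in(\beta y,y]$, and for each such $u$ keep only the first $j\ge0$ with $\beta^ju\le s$. For this $j$ we have $T_s^ju=\beta^ju$. The resulting map is a piecewise linear bijection from $(\beta y,y]$ to $(\beta s,s]$ with slope $\beta^j$. By \eqref{eq:b} and the monotonicity of $\kappa$,
\[
-\int_{By}^{Ly}v_s\ \ge\ \kappa(\beta s)\int_b^sw+\int_{\beta s}^s\chi\ \ge\ \int_b^s\kappa w=P(b)-P(s).\qedhere
\]
\end{proof}

\subsection{Adjustment Speeds up to $3/4$}\label{sec:slow}

We return to the pair \eqref{eq:pair}. For any $C^1$ function $F$, the pair $(F-F\circ B,\ F\circ B-F\circ L)$ has $v_s=F'$ by telescoping, and so has $\Delta_s\equiv0$. Adding a multiple of it to \eqref{eq:pair} leaves $\Delta_s$ unchanged. Set
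\[
a:=\sqrt\beta,\quad t_1:=\frac ka,\quad t_2:=t_1+\epsilon,\quad
\omega:=\frac{\theta}{t_1-ak},\quad \alpha:=\frac{(1-a)^2}a,\quad c:=1+\frac\alpha3 .
\]
Taking $F(y)=i\omega\log(y+ak)$ for $i\in\{1,c\}$ gives two representations of the same function:
\begin{equation}\label{eq:two}
\Delta_s=\Delta_s[f_i,0]+\Delta_s[0,P_i]-\lambda,
\end{equation}
where, with $\psi(y):=1/((y+ak)(y+t_1))$,
\[
f_i'(y)=\theta\Bigl(i\psi(y)-\frac1{(k+y)^2}\Bigr),\qquad
P_i(y)=\frac1{k+y}-i\omega\int_{t_1}^{t_2}\frac{dt}{y+t}.
\]
Let $\kappa_i$ be the normalized slope of $P_i$. Then
\begin{equation}\label{eq:kappa}
\kappa_1(y)-\kappa_c(y)=(c-1)\,\omega\,\frac{y}{y+t_1}\cdot\frac{y+\epsilon}{y+t_1+\epsilon}
\quad\text{is nondecreasing.}
\end{equation}
We use $i=c$ below and just above the cutoff, and $i=1$ farther above it.

\begin{lemma}[The two remainders]\label{lem:remainders}
The function $f_1$ is nonincreasing, and $f_c$ is concave.
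\end{lemma}

\begin{proof}
Write $z=k+y$ and $u=k/z\in(0,1]$. Then $1/\psi=z^2+\alpha ky\ge z^2$, so $f_1'\le0$. Also
\[
-\psi'=\frac2{z^3}\cdot\frac{1+\alpha u/2}{(1+\alpha u(1-u))^2}.
\]
Hence $f_c''\le0$ follows from
\[
c\Bigl(1+\frac{\alpha u}2\Bigr)-\bigl(1+\alpha u(1-u)\bigr)^2
=\alpha\Bigl(2u^2-\frac{3u}2+\frac13\Bigr)+\alpha^2u\Bigl(\frac16-u(1-u)^2\Bigr)\ge0 .
\]
The two brackets on the right are at least $\frac13-\frac9{32}$ and $\frac16-\frac4{27}$.
\end{proof}

Define $\Phi(s,y):=P_1(y)+P_1(s)-P_1(b(s,y))$. Suppose that $\kappa_c$ is nondecreasing on $[0,s]$. By \eqref{eq:kappa}, so is $\kappa_1$. Since $f_1'\le0$ gives $\Delta_s[f_1,0]\le0$, and since $\lambda\ge0$, equation \eqref{eq:two} and Lemma~\ref{lem:lies}(ii) yield
\begin{equation}\label{eq:far}
\Delta_s(y)\le\Phi(s,y)\qquad(s\le y\le1).
\end{equation}
The next lemma shows that this bound becomes effective where Lemma~\ref{lem:lies}(i) stops applying. Its proof is in the Appendix.

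\begin{lemma}[Overlap of the two bounds]\label{lem:key}
Let $\rho\le3/4$ and $0\le s\le y\le1$. Suppose either that $y>s$ and $\kappa_c(y)\le\kappa_c(s)$, or that $y=s$ and $\kappa_c'(s)\le0$. Then $\Phi(s,y)\le0$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:det} for $\rho\le3/4$]
\emph{Choice of the cutoff.} Let $\bar s$ be the largest point of $[0,1]$ such that $\kappa_c$ is nondecreasing on $[0,\bar s]$. If $\bar s<1$, then $\kappa_c'(\bar s)\le0$, so $m(\bar s)\le0$ by \eqref{eq:far} and Lemma~\ref{lem:key}.

If $m(0)\le0$, take $s=0$. Otherwise take a zero $s$ of $m$ in $(0,\bar s]$, if there is one. If there is none, continuity gives $m(\bar s)>0$, hence $\bar s=1$, and we take $s=1$. In every case
\begin{equation}\label{eq:choice}
s\le\bar s,\qquad m(s)\ge0\ \text{ if }s>0,\qquad m(s)\le0\ \text{ if }s<1 .
\end{equation}

\emph{States $y<s$.} Apply Lemma~\ref{lem:occupation} to $f_c'$ and Lemma~\ref{lem:lies}(i) to $P_c$. For the pair $(f_c,P_c-\lambda)$, they show that $v_x$ is nonincreasing in $x\in[0,\bar s]$. Lemma~\ref{lem:exchange} gives $\Delta_s(y)\ge m(s)\ge0$.

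\emph{States $y>s$.} If $\kappa_c\ge\kappa_c(s)$ on $[s,y]$, the same three lemmas give $\Delta_s(y)\le m(s)\le0$.

Otherwise, let $y'$ be the largest point of $[s,y]$ with $\kappa_c(y')\le\kappa_c(s)$. Then $y'>s$, and $\Phi(s,y')\le0$ by Lemma~\ref{lem:key}. Let $x\in(y',y]$ and $b=b(s,x)$. We have $\kappa_c(x)>\kappa_c(s)\ge\kappa_c(b)$, so $\kappa_1(x)\ge\kappa_1(b)$ by \eqref{eq:kappa}. For $s>0$, differentiating \eqref{eq:b} gives $w(b)\,\partial_xb=w(x)$, and therefore
\[
\partial_x\Phi(s,x)=-w(x)\bigl(\kappa_1(x)-\kappa_1(b)\bigr)\le0 .
\]
This formula also holds for $s=0$, where $b=0$ and $\kappa_1(b)=0$. Hence $\Delta_s(y)\le\Phi(s,y)\le\Phi(s,y')\le0$.

\emph{The optimality equation.} Let $V=V_s$ for the original pair \eqref{eq:pair}. Take $\eta=\eta_0$ if $s<1$ and $\eta=\eta_1$ if $s>0$. By \eqref{eq:choice}, these agree when both apply. The signs of $\Delta=\Delta_s$ turn \eqref{eq:poisson} into \eqref{eq:bellman}. Finally, \eqref{eq:v} gives $|v_s|\le(1+\theta)/(\rho k^2)$.
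\end{proof}

\subsection{Adjustment Speeds above $3/4$}\label{sec:fast}

When the score forgets quickly, convexity of the value function is enough.

\begin{proof}[Proof of Proposition~\ref{prop:det} for $\rho>3/4$]
For $\delta\in(0,1)$, consider the contraction
\[
V\mapsto f+\max\{\delta V\circ B,\ P+\delta V\circ L\}.
\]
It preserves the class of convex nonincreasing functions with Lipschitz constant at most $(1+\theta)/(\rho k^2)$. Its fixed point $V^\delta$ thus lies in this class, and $(1-\delta)V^\delta(0)$ is bounded in $\delta$. By the Arzel\`a--Ascoli theorem, $V^\delta-V^\delta(0)$ and $(1-\delta)V^\delta(0)$ converge along a sequence $\delta\uparrow1$. The limits $V$ and $\eta$ solve \eqref{eq:bellman}, and $V$ lies in the same class.

Define the following functions of $y$:
\[
z:=k+y,\qquad X:=\frac z{k+By},\qquad Y:=\frac z{k+Ly},\qquad N:=X-1+\theta(X-Y).
\]
Here $Y\le1\le X$, and $X$ is increasing. Write $\Delta^\pm:=\max\{\pm\Delta,0\}$. Applying \eqref{eq:bellman} at $Ly$ and at $By$ gives
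\begin{equation}\label{eq:swap}
\Delta(y)=\Gamma(y)+\Delta^+(Ly)-\Delta^-(By),\qquad
\Gamma(y):=-\frac Nz+V(BLy)-V(LBy).
\end{equation}

If $\Delta\le0$ everywhere, take $s=0$. Otherwise let $s:=\sup\{y:\Delta(y)>0\}$. Then $\Delta(s)\ge0$, and $\Delta\le0$ on $(s,1]$. Either $Ls>s$ or $Ls=s=1$, so $\Delta^+(Ls)\le\Delta(s)$. By \eqref{eq:swap}, $\Gamma(s)\ge0$. Using this, the monotonicity of $V$, and $\Delta(s)\ge0$ in turn,
\[
\frac{N(s)}{k+s}\le V(BLs)-V(LBs)\le V(Bs)-V(Ls)\le P(s)\le\frac1{k+s}.
\]
So $N(s)\le1$, and therefore $X\le2$ on $[0,s]$. Since $\beta<1/4$, on that interval
\[
zN'=X(1-\beta X)+\theta(X-Y)\bigl(1-\beta(X+Y)\bigr)\ge0 .
\]
It follows that $N\le1$ on $[0,s]$, and that
\[
z^2\Bigl(\frac Nz\Bigr)'=1-\beta\bigl[X^2+\theta(X^2-Y^2)\bigr]\ge1-\beta\bigl[1+(X+1)N\bigr]\ge1-4\beta>0
\]
there. By convexity, $V(BLy)-V(LBy)$ is nonincreasing in $y$. Thus $\Gamma$ is strictly decreasing on $[0,s]$ and positive on $[0,s)$.

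Suppose that the minimum of $\Delta$ over $[0,s]$ is negative and is attained at $y$. Then $y<s$ and $\Delta^-(By)\le-\Delta(y)$. Equation \eqref{eq:swap} gives $\Delta(y)\ge\Gamma(y)+\Delta(y)$, a contradiction. Hence $\Delta\ge0$ on $[0,s]$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In particular, on the unapproximated chain no $(s,S)$ band and no linear policy of \cite{AE} has a higher long-run sales rate than the best cutoff.

\section{The Optimal Value}\label{sec:value}

\subsection{An Exact Formula}

The fluid value $\bar\pi(\nu)$ is earned by holding the score at $\nu$. At a fixed speed the nearest alternative is to space the recorded disclosures evenly, with frequency $\nu$. For $\nu\in[0,1]$, $\varphi\in[0,1)$ and $j\in\mathbb Z$, put
\begin{equation}\label{eq:mechanical}
x_j:=\lfloor(j+1)\nu+\varphi\rfloor-\lfloor j\nu+\varphi\rfloor,\qquad
\hat r_j:=\rho\sum_{i\ge0}\beta^ix_{j-1-i},
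\end{equation}
where $x_j=1$ stands for a disclosure and $x_j=0$ for a detected lie. Define
\begin{equation}\label{eq:pirho}
\bar\pi_\rho(\nu):=\frac1{D(\nu)}\int_0^1\bigl(1-(1-p\gamma)x_0\bigr)\,q(\hat r_0)\,d\varphi .
\end{equation}

We use the classification of balanced sequences by Morse and Hedlund \cite{MH}; see also \cite[Chapter~2]{Lothaire}. Suppose that, in a one-sided binary sequence, the sums of any two blocks of equal length differ by at most one. Then the sequence agrees, from some index on, with a sequence $(x_j)$ of the form \eqref{eq:mechanical}.

\begin{theorem}[Optimal value]\label{thm:value}
Under the assumptions of Theorem~\ref{thm:main},
\[
g_\rho=\max_{\nu\in[0,1]}\bar\pi_\rho(\nu),
\]
and the maximum is attained at some $\nu$ with $|\nu-\tau_\rho|\le\rho$.
\end{theorem}

\begin{proof}
For any binary sequence $(x_j)$ and scores satisfying $r_{j+1}=\beta r_j+\rho x_j$, \eqref{eq:W} reads
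\begin{equation}\label{eq:step}
\bigl(1-(1-p\gamma)x_j\bigr)q(r_j)-g_\rho D(x_j)\le W(1-r_j)-W(1-r_{j+1}).
\end{equation}
The sequence \eqref{eq:mechanical} is stationary when $\varphi$ is uniform, and $x_0$ has mean $\nu$. Integrating \eqref{eq:step} over $\varphi$ gives $\bar\pi_\rho(\nu)\le g_\rho$.

For attainment, write $\tau=\tau_\rho$. Start at $r_0=\tau$ and choose each $x_j$ as $\sigma_\tau$ does, so that \eqref{eq:step} is an equality. The orbit stays in $I:=[\beta\tau,\beta\tau+\rho]$.

We check that $(x_j)$ is balanced. Take any two orbits of this rule that start in $I$, with $r_0\le r_0'$, and let $d_j:=\sum_{i<j}(x_i-x_i')$. Then
\[
r_j'-r_j=\rho(c_j-d_j),\qquad\text{where }c_0\in[0,1]\text{ and }c_{j+1}=\beta c_j+\rho d_j .
\]
Suppose that $c_j\in[0,1]$ and $d_j\in\{0,1\}$. If $d_j=0$, then $r_j\le r_j'$ and $x_j\ge x_j'$. If $d_j=1$, then $r_j\ge r_j'$ and $x_j\le x_j'$. In both cases $d_{j+1}\in\{0,1\}$ and $c_{j+1}\in[0,1]$. Applying this induction to two shifts of our orbit proves balance.

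Thus $(x_j)$ eventually has the form \eqref{eq:mechanical} for some $\nu$ and $\varphi$, and $r_j-\hat r_j\to0$. The averages of the integrand in \eqref{eq:pirho} along $\varphi+j\nu$ modulo one converge to its integral. For irrational $\nu$ this follows from equidistribution, because the integrand is a uniform limit of step functions. For rational $\nu$ with reduced denominator $n$, it holds because the integrand is constant on each $[i/n,(i+1)/n)$. Averaging the equalities \eqref{eq:step} now gives $g_\rho=\bar\pi_\rho(\nu)$. Finally, $\nu$ is the time average of $r_j$, so both $\nu$ and $\tau$ lie in $I$.
\end{proof}

\subsection{The Sharp Correction to the Fluid Limit}

Define
\[
\xi(r):=\frac{(1-p\gamma)\,r(1-r)\,q'(r)}{2D(r)} .
\]
We call the parameters \emph{interior} if $\gamma<1$ and $\gamma<M<(1-\gamma(1-p))/(p\gamma)$. In that case, by \cite[Lemma~2]{AE} and its proof, $\bar\pi'$ is a positive smooth function times a quadratic that has negative derivative on $[0,1]$ and a root $r_{\bar\pi}\in(0,1)$.

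\begin{theorem}[First-order correction]\label{thm:expansion}
Fix $p\in(0,1)$, $\gamma\in(0,1]$ and $M>0$. As $\rho\to0$,
\[
g_\rho=\max_{r\in[0,1]}\bigl[\bar\pi(r)+\rho\,\xi(r)\bigr]+O(\rho^2).
\]
If the parameters are interior, then
\[
g_\rho=\bar\pi(r_{\bar\pi})+\rho\,\xi(r_{\bar\pi})+O(\rho^2)
\qquad\text{and}\qquad \tau_\rho=r_{\bar\pi}+O(\rho).
\]
\end{theorem}

\begin{proof}
Let $\varphi$ be uniform, let $e_j:=\hat r_j-\nu$, and let $\varphi_j$ be the fractional part of $j\nu+\varphi$. Since $x_j-\nu=\varphi_j-\varphi_{j+1}$, summation by parts gives
\[
e_0=\rho\Bigl(\rho\sum_{i\ge1}\beta^{i-1}\varphi_{-i}-\varphi_0\Bigr).
\]
So $|e_0|\le\rho$ and $\E e_0=0$. Squaring $e_1=\beta e_0+\rho(x_0-\nu)$ and using stationarity,
\[
2\beta\,\E[x_0e_0]=(1+\beta)\,\E[e_0^2]-\rho\,\nu(1-\nu).
\]
Hence $\E[x_0e_0]=-\rho\nu(1-\nu)/2+O(\rho^2)$. Substituting $q(\hat r_0)=q(\nu)+q'(\nu)e_0+O(\rho^2)$ in \eqref{eq:pirho} gives
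\[
\bar\pi_\rho(\nu)=\bar\pi(\nu)+\rho\,\xi(\nu)+O(\rho^2),
\]
uniformly in $\nu$. The first statement follows from Theorem~\ref{thm:value}.

For interior parameters there is $c_0>0$ with $\bar\pi(\nu)\le\bar\pi(r_{\bar\pi})-c_0(\nu-r_{\bar\pi})^2$ on $[0,1]$. Since $\xi$ is Lipschitz, every maximizer $\nu$ of $\bar\pi_\rho$ satisfies
\[
c_0(\nu-r_{\bar\pi})^2\le O(\rho)\,|\nu-r_{\bar\pi}|+O(\rho^2).
\]
Thus $\nu=r_{\bar\pi}+O(\rho)$. This gives the expansion of $g_\rho$ and, by Theorem~\ref{thm:value}, the estimate for $\tau_\rho$.
\end{proof}

At the benchmark $p=\gamma=0.3$, $M=1$ of \cite{AE}, we have $r_{\bar\pi}=10/13$ and $\xi(r_{\bar\pi})\approx0.1725$. The coefficient of $\rho$ in \eqref{eq:old} is about $7.78$, roughly $45$ times larger. The term of order $\rho$ cannot be removed for any interior parameters, since $\xi(r_{\bar\pi})>0$.

\begin{remark}[A gain without censoring]
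In the fluid limit, managing the score is worth nothing under perfect detection \cite[Proposition~2]{AE}. This can fail at a positive speed. For $\gamma=M=1$ we have $\bar\pi\equiv p$, which is what both constant honesty and constant deception earn. Here
\[
\xi(r)=\frac{p(1-p)^2\,r(1-r)}{2(1-r+pr)^2},
\]
which is largest at $r=1/(1+p)$. Theorem~\ref{thm:expansion} gives
\[
g_\rho=p+\frac{(1-p)^2}{8}\,\rho+O(\rho^2).
\]
The gain comes from timing: the sender lies when the score is above its own average.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In the model of \cite{AE}, a single cutoff maximizes long-run average sales at every adjustment speed. The record it produces is eventually an evenly spaced sequence of disclosures and detected lies, and this yields an exact formula for the value. For interior parameters and slow adjustment, the value exceeds the fluid value by $\rho\,\xi(r_{\bar\pi})+O(\rho^2)$.

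The proof relies on the purchase rule \eqref{eq:q} and on the undiscounted objective. We do not address exact optimality under other purchase rules, under discounting, or when detection requires a sale.

\appendix
\section{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Write $b=b(s,y)$ and $\Sigma:=s+y+\epsilon$, so that $sy=b\Sigma$. For $t>0$, define
\[
R(t):=\frac{(y+t)(s+t)}{b+t}=\Sigma+\frac{t(t-\epsilon)}{b+t},
\qquad\text{so that}\qquad
R'(t)=\frac{t^2+2bt-b\epsilon}{(b+t)^2}.
\]
We have $R\le\Sigma$ on $(0,\epsilon]$, and $R$ increases from $\Sigma$ on $[\epsilon,\infty)$. Since $t_2=t_1+\epsilon$, it follows that $R(t_1)\le R(t_2)$.

Logarithmic differentiation and direct expansion give, respectively,
\begin{align*}
\frac1{y+t}+\frac1{s+t}-\frac1{b+t}&=\frac{R'(t)}{R(t)},\\
\frac{y(y+\epsilon)}{(y+t)^2}-\frac{s(s+\epsilon)}{(s+t)^2}
&=\frac{(y-s)\,\Sigma\,(t^2+2bt-b\epsilon)}{(y+t)^2(s+t)^2}
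=(y-s)\,\Sigma\,\frac{R'(t)}{R(t)^2}.
\end{align*}
Evaluate these at $t=k$ and integrate them over $[t_1,t_2]$. By the definitions of $P_1$ and $P_c$,
\begin{align}
\Phi(s,y)&=\frac{R'(k)}{R(k)}-\omega\log\frac{R(t_2)}{R(t_1)},\label{eq:A1}\\
\frac{\kappa_c(y)-\kappa_c(s)}{y-s}&=\frac\Sigma\epsilon\left[\frac{R'(k)}{R(k)^2}-c\,\omega\Bigl(\frac1{R(t_1)}-\frac1{R(t_2)}\Bigr)\right].\label{eq:A2}
\end{align}
When $y=s$, \eqref{eq:A2} holds by continuity with $\kappa_c'(s)$ on the left.

If $R'(k)\le0$, then \eqref{eq:A1} already gives $\Phi(s,y)\le0$. Assume $R'(k)>0$. We claim that
\begin{equation}\label{eq:A3}
\frac{R(k)}{R(t_1)}+\frac{R(k)}{R(t_2)}\le\frac2c .
\end{equation}
The monic quadratic $(y+t)(s+t)-R(k)(b+t)$ vanishes at $t=k$, so it equals $(t-k)(t-t_0)$ for some real $t_0$. Its derivative at $k$ is $R'(k)(b+k)>0$, so $t_0<k$. Its value at $0$ is $kt_0\le sy\le1$. Together these give $t_0\le1$. Dividing the quadratic by $(y+t)(s+t)$,
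\[
1-\frac{R(k)}{R(t)}=\frac{(t-k)(t-t_0)}{(y+t)(s+t)} .
\]
This is nonnegative at $t=t_1>k$. At $t=t_2$, its denominator is at most $(1+t_2)^2$, and $1+t_2=(1+ak)/a^2$. For $0\le x\le k$,
\[
\frac{t_2-x}{1+t_2}=1-\frac{a^2(1+x)}{1+ak}\ge1-\frac{a^2(1+x)}{1+ax}=(1-a)\Bigl(1+\frac a{1+ax}\Bigr).
\]
For $x=k$ the right side is at least $1-a$. The hypothesis $\rho\le3/4$ means $a\ge1/2$, so for $x=\max\{t_0,0\}\le1$ it is at least $\frac43(1-a)$. Therefore
\[
\frac{R(k)}{R(t_1)}+\frac{R(k)}{R(t_2)}\le2-\frac43(1-a)^2\le2-\frac{2(1-a)^2}{1+a+a^2}=\frac2c,
\]
which proves \eqref{eq:A3}.

By hypothesis, the bracket in \eqref{eq:A2} is nonpositive. We use this, then the trapezoid bound for the convex function $e^{-x}$ on $[\log R(t_1),\log R(t_2)]$, and then \eqref{eq:A3}:
\[
\frac{R'(k)}{R(k)}\le c\,\omega R(k)\Bigl(\frac1{R(t_1)}-\frac1{R(t_2)}\Bigr)
\le\frac{c\,\omega}2\Bigl(\frac{R(k)}{R(t_1)}+\frac{R(k)}{R(t_2)}\Bigr)\log\frac{R(t_2)}{R(t_1)}
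\le\omega\log\frac{R(t_2)}{R(t_1)} .
\]
By \eqref{eq:A1}, $\Phi(s,y)\le0$.
\end{proof}

\end{document}
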